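\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\Vm}{V^{\mathrm{mat}}}

\begin{document}
\pagestyle{plain}
\title{A Nearly Free Matrix Lunch for All Problems with Non-negative Instances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Online PCA has the same minimax regret, up to a constant, as its diagonal special case. We show that, up to one logarithm, this is a general property of learning with positive semi-definite instances. The spectrum of the parameter may range over any compact convex permutation invariant set, and the spectrum of the instance over any bounded permutation invariant set of non-negative vectors that is closed under erasing entries. If the vector problem has regret at most $K\sqrt T$ for every number of trials $T$, then the matrix problem has regret $O(K\sqrt T\log T)$. For rates $T^\alpha$ with $\alpha>1/2$ only a constant factor is lost. Bounds in terms of a loss budget carry over as well. None of these factors depends on the dimension or on the two sets.

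The proof rests on a new majorization theorem. It dominates the effect of adding a positive semi-definite matrix, including the rotation of the eigenvectors, by additions of random vectors that have exactly the right mean.
\end{abstract}

\section{Introduction}

In online PCA \cite{pca}, the algorithm picks in trial $t$ a mixture $W_t$ of projection matrices of rank $k$. It then receives a positive semi-definite instance $X_t\in\R^{n\times n}$ and gains $\tr(W_tX_t)$. Its \emph{regret} is the total gain of the best fixed parameter minus its own total gain. The instances are called \emph{sparse} if their trace is at most one, and \emph{dense} if their eigenvalues are at most one.

These rules mention eigenvalues only. So every problem of this kind has a \emph{vector version}, in which all matrices are diagonal and no eigenvectors have to be learned. Nie, Kot{\l}owski and Warmuth \cite{nkw} found the minimax regret of online PCA, for a fixed time horizon and for a fixed loss budget, by matching upper bounds for the Matrix Exponentiated Gradient (MEG) algorithm with lower bounds for the vector version. Warmuth \cite{lunch} named such coincidences the \emph{free matrix lunch} and asked when they occur. Are they a merit of a few special algorithms, or a property of the problems?

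The lesson of \cite{nkw} is that the non-negativity of the instances cannot be ignored in this question. For sparse instances, $k=n-1$ and large $T$, the minimax regret has order $\sqrt{T\ln n/n}$. It becomes $\Omega(\sqrt T)$ once the instances may change sign. A general comparison of matrices with vectors therefore cannot symmetrize the instance set. It also cannot give away a constant fraction of the gain, because the regret is a small difference of two large gains.

We give a comparison that does neither. Let $V_T$ and $\Vm_T$ be the minimax regrets of the vector and the matrix version of any problem of the kind described in the abstract. For $T$ a power of four we prove
\begin{equation}\label{eq:main}
V_T\;\le\;\Vm_T\;\le\;2^{15}\sqrt T\sum_{S=1,4,16,\dots,T}\frac{V_S}{\sqrt S}.
\end{equation}

\subsubsection*{Related work and our contribution:}
Earlier transfers from vectors to matrices treat one regularizer or one loss at a time. The relative entropy is lifted by the Golden--Thompson inequality \cite{meg,ak,pca}, and the $p$-norms by the convexity inequalities for Schatten norms \cite{bcl,kst}. Gong et al.\ \cite{gong} lift further potentials by a one-sided Jensen trace inequality. Koolen et al.\ \cite{free} lift particular estimators for the logarithmic loss. The general theory of Mirror Descent \cite{md,gsj} assumes sets that are symmetric around zero. Outside that theory, even the vector problems behave differently for gains and for losses \cite{nkw,kp}.

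Our contribution is a reduction that starts from \emph{arbitrary} vector algorithms (Theorem~\ref{th:reduction}). It yields \eqref{eq:main}, budget bounds and comparator dependent bounds. We know of no earlier dimension-free comparison for general problems with non-negative instances. We also remove the logarithm from the budget bound under a stronger assumption, which covers online PCA (Theorem~\ref{th:nolog}).

Several ingredients are borrowed. Pairing two spectra by the squared overlaps of their eigenvectors is the device of Nussbaum and Szko{\l}a \cite{ns}. Our rounding combines the unit slots of \cite{st} with contention resolution \cite{cvz}. Using the value of a game as a potential is standard, see e.g.\ \cite{frs}. The dyadic decompositions are in the spirit of Cwikel \cite{cwikel} and of Aleksandrov and Peller \cite{ap}. A similar heavy-tailed mixture of step sizes is used in \cite{oja} to save memory in online PCA.

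\subsubsection*{Outline of the paper:}
Section~\ref{sec:alg} proves the majorization theorem and builds the matrix algorithm from it. Section~\ref{sec:opt} compares the minimax regrets, first for a time horizon and then for a budget. We end with open problems.

\section{The online algorithms}\label{sec:alg}

A \emph{problem} is a pair of non-empty permutation invariant sets $\cW\subset\R^n$ and $\cY\subset\R_+^n$. The set $\cW$ is compact and convex. The set $\cY$ is bounded, and a vector stays in $\cY$ when some of its entries are replaced by zeros. In the vector version the algorithm picks $w_t\in\cW$, Nature picks $y_t\in\cY$, and the gain is $w_t\cdot y_t$. In the matrix version they pick symmetric matrices whose spectra lie in $\cW$ and $\cY$. Losses are covered by replacing $\cW$ with $-\cW$. We write $h(a)=\max_{u\in\cW}u\cdot a$.

{\bf Majorization:}
``Sorted'' means non-increasing, $a^\downarrow$ is the sorted version of $a$, and $\lambda(A)$ is the sorted spectrum of $A$. Let $\tp_k(a)$ be the sum of the $k$ largest entries of $a$. We write $a\prec b$ if $\tp_k(a)\le\tp_k(b)$ for all $k$, with equality for $k=n$. We use the following classical facts \cite{bhatia}.
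\begin{itemize}
\item $a\prec b$ iff $a$ is a convex combination of permutations of $b$. In that case $G(a)\le G(b)$ for every convex permutation invariant $G$.
\item $\diag(A)\prec\lambda(A)$ and $\lambda(A+X)-\lambda(A)\prec\lambda(X)$.
\item $\tr(UA)\le\lambda(U)\cdot\lambda(A)$.
\end{itemize}

\subsection{The vector algorithms}

Let $\beta,\delta\ge0$, and let $R:\cW\to[0,\infty)$ be permutation invariant. A vector algorithm has the \emph{guarantee} $(\beta,R,\delta)$ if
\[
\sum_{t=1}^Tu\cdot y_t\;\le\;\beta\sum_{t=1}^Tw_t\cdot y_t+R(u)+\delta T
\]
for all $T$, all sequences in $\cY$ and all $u\in\cW$. Guarantees of matrix algorithms are defined in the same way, with $R(\lambda(U))$ for the comparator $U$.

\begin{lemma}\label{lem:pot}
If some vector algorithm has the guarantee $(\beta,R,\delta)$, then there are a convex permutation invariant $G:\R^n\to\R$ and a map $w:\R^n\to\cW$ such that, for all $a\in\R^n$, $u\in\cW$ and $y\in\cY$,
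\[
G(0)\le0,\qquad G(a)\ge u\cdot a-R(u),\qquad G(a+y)\le G(a)+\beta\,w(a)\cdot y+\delta .
\]
\end{lemma}
\begin{proof}
Define
\[
G(a)=\min_{\text{algorithms}}\;\sup_{T\ge0,\;y_1,\dots,y_T,\;u}\Big(u\cdot\big(a+\textstyle\sum_ty_t\big)-R(u)-\beta\sum_tw_t\cdot y_t-\delta T\Big).
\]
Algorithms are maps from finite sequences to $\cW$. They form a compact set in the product topology, on which the supremum is lower semi-continuous, so the minimum is attained. The guarantee gives $G(a)\le h(a)$, and the empty sequence gives the lower bound. Algorithms can be averaged and permuted, so $G$ is convex and permutation invariant. Let $w(a)$ be the first move of an optimal algorithm. Its continuation after $y_1=y$ proves the last inequality. \qed
\end{proof}

\subsection{Replacing an instance matrix by random vectors}

We need two lemmas. The first bounds the gain from rotating a subspace in terms of diagonal entries alone. A \emph{scale} is a number $s\in\{1,2,4,\dots\}$. Note that $\sum_s\frac1{2s}=1$.

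\begin{lemma}\label{lem:rot}
Let $P$ and $Q$ be projection matrices, with $P$ of rank $k$, and let $P_0$ project onto the first $k$ coordinates. Put
\[
L(s)=\sum_{i>k}\min\{Q_{ii},\,64s^2P_{ii}\},\qquad N(s)=\sum_{i\le k}\min\{1,\,s^2(1-P_{ii})\}.
\]
Then
\[
\tr\big(Q(P-P_0)\big)\;\le\;\sum_s\frac1{2s}\min\{L(s),\,128N(s)\}.
\]
\end{lemma}
\begin{proof}
Let $Z=P-P_0$. Write $P=VV^\top$, where $V$ has $k$ orthonormal columns, and split $V$ into its first $k$ rows $V_1$ and the rest $V_2$. Then $Z^2$ is block diagonal with blocks $I-V_1V_1^\top$ and $V_2V_2^\top$. Both blocks have the non-zero spectrum of $V_2^\top V_2$. As $\min\{1,s^2x\}$ is concave in $x$, the eigenvalues $\zeta$ of $Z$ satisfy
\begin{equation}\label{eq:count}
\sum_\zeta\min\{1,s^2\zeta^2\}\le2N(s).
\end{equation}
Moreover, row $i>k$ of $Z$ has squared norm $P_{ii}$, and $\sum_{i>k}P_{ii}=N(1)$.

Call an index $i$ \emph{basic} if $i\le k$ or $Q_{ii}\le64P_{ii}$, and let $\Pi$ project onto the basic coordinates. Let $\ell$ be the sum of $Q_{ii}$ over the basic $i>k$. Since $\Pi Z\Pi\preceq\Pi-P_0$, we have $\tr(Q\Pi Z\Pi)\le\ell$. Put
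\[
m(s)=\min\{L(s)-\ell,\;64N(s)\},\qquad\mu(s)=m(s)/s .
\]
From $\ell\le64N(1)\le64N(s)$ we get $\ell+m(s)\le\min\{L(s),128N(s)\}$. So it suffices to show
\begin{equation}\label{eq:rest}
\tr\big(Q(Z-\Pi Z\Pi)\big)\le\tfrac12\textstyle\sum_s\mu(s).
\end{equation}

Call $s$ \emph{light} if $L(s)-\ell\le64N(s)$, and \emph{heavy} otherwise. The scale $1$ is light. For a light $s$, let $s'$ be the next light scale, or $\infty$ if there is none. The \emph{class} of $s$ consists of the $i>k$ with $P_{ii}>0$ and $s^2<Q_{ii}/(64P_{ii})\le s'^2$. The classes partition the non-basic indices whose row of $Z$ is not zero.

We add the classes to the basic coordinates one at a time. Let $S$ project onto the class of $s$, and let $\Pi_-$ and $\Pi_+=\Pi_-+S$ be the coordinate projections before and after it is added. The left side of \eqref{eq:rest} is the sum of the increments
\[
\tr\big(Q(\Pi_+Z\Pi_+-\Pi_-Z\Pi_-)\big)=\tr(HSZ),\qquad H=(\Pi_++\Pi_-)Q .
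\]
The spectral norm of $H$ is at most $2$, and the definition of the class gives
\[
\|SZ\|_F^2\le\frac{m(s)}{64s^2},\qquad\quad\|HS\|_F^2\le4m(s')\quad\text{if }s'<\infty .
\]
If $s'=2s$, then Cauchy--Schwarz bounds the increment by $\frac18\mu(s)+\frac14\mu(s')$.

Otherwise, split $Z=Z_1+Z_2+Z_3$ spectrally according to
\[
|\zeta|\ge\frac1{2s},\qquad\frac2{s'}\le|\zeta|<\frac1{2s},\qquad|\zeta|<\frac2{s'} .
\]
Every scale $r$ with $s<r<s'$ is heavy, so at $r$ the right side of \eqref{eq:count} equals $m(r)/32$. This bounds the rank of $Z_1$, the trace norm of $Z_2$ and the Frobenius norm of $Z_3$. We obtain
\begin{align*}
|\tr(HSZ_1)|&\le2\sqrt{\frac{m(2s)}{32}}\;\frac{\sqrt{m(s)}}{8s}\;\le\;\frac{\mu(s)}{64}+\frac{\mu(2s)}{16},\\
|\tr(HSZ_2)|&\le2\sum_{4s\le r<s'}\frac2r\cdot\frac{m(r)}{32}\;=\;\sum_{4s\le r<s'}\frac{\mu(r)}8,\\
|\tr(HSZ_3)|&\le2\sqrt{m(s')}\;\frac2{s'}\sqrt{\frac{m(s'/2)}{32}}\;\le\;\frac{\mu(s')}4+\frac{\mu(s'/2)}4 .
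\end{align*}
The last line is absent if $s'=\infty$. In the sum over all classes, each $\mu(r)$ has a coefficient of at most $\frac18+\frac14$. This proves \eqref{eq:rest}. \qed
\end{proof}

The second lemma rounds a fractional assignment. Its point is that a single random vector serves all $k$.

\begin{lemma}\label{lem:round}
Let $a\in\R^n$ be sorted. Consider finitely many items $e$, each with a row $i(e)\in\{1,\dots,n\}$, a column, a mass $q_e>0$ and a length $l_e\ge0$. Assume that every row and every column has mass at most one. Then there is a random set $\mathcal A$ of items, no two in the same row or column, with $\Pr(e\in\mathcal A)=q_e/32$ and with the following property. Let $y_{i(e)}=32\,l_e$ for $e\in\mathcal A$, and let the other entries of $y$ be zero. For every $k$ there is a number $\theta$ such that, with $d_i=(\theta-a_i)_+$,
\[
\E\,\tp_k(a+y)-\tp_k(a)\;\ge\;\sum_eq_e\,(l_e-d_{i(e)})_++\frac12\sum_{i\le k}d_i .
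\]
\end{lemma}
\begin{proof}
Fill each row up to mass one with a dummy item of length zero in a new column. List the items by decreasing \emph{height} $a_{i(e)}+l_e$. Split items into pieces so that for each $k$ some initial segment $I_k$ of the list has mass exactly $k$. Pieces of an item share their row, so their selection probabilities will add up. Let $\theta_k$ be the last height in $I_k$, and let $n_k$ be the number of $i$ with $a_i>\theta_k$. All items in the rows $1,\dots,n_k$ belong to $I_k$. The other items of $I_k$ form a set $E_k$ of mass $k-n_k$.

Mark each item $e$ independently with probability $q_e/16$. Reject a marked item $e$ if
\begin{enumerate}
\item another marked item has the same row or column, or
\item for some $k$ with $e\in E_k$, at least $k-n_k$ marked items of $E_k$ precede $e$.
\end{enumerate}
Both events are independent of the mark of $e$, and the first has probability at most $1/8$. If $e\in E_k$, then $k-n_k\ge1$, and the predecessors of $e$ in $E_k$ are all its predecessors in the rows $i>n_k$. These sets are nested as $k$ varies. For each value $b$ of $k-n_k$ it is therefore enough to examine the largest of them, and its mass is at most $b$. So the second event has probability at most
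\[
\sum_{b\ge1}\frac{(b/16)^b}{b!}\le\sum_{b\ge1}\Big(\frac3{16}\Big)^b<\frac14 .
\]
Thus $e$ is marked and not rejected with probability at least $q_e/32$. Discard survivors at random to make this probability exact, and let $\mathcal A$ be the set that remains. By construction $|\mathcal A\cap E_k|\le k-n_k$ for all $k$.

Fix $k$ and take $\theta=\theta_k$. Select the rows $1,\dots,n_k$ and the rows of $\mathcal A\cap E_k$, and complete the selection to $k$ rows from among the first $k$. Each selected row $i>k$ displaces a row whose entry of $a$ is at most $\theta$. Hence
\[
\tp_k(a+y)-\tp_k(a)\ge\sum_{e\in\mathcal A\cap I_k}(32\,l_e-d_{i(e)}).
\]
We have $l_e\ge d_{i(e)}$ inside $I_k$ and $l_e\le d_{i(e)}$ outside. So the expectation of the right side is
\[
\sum_eq_e(l_e-d_{i(e)})_++\frac{31}{32}\sum_{e\in I_k}q_e\,d_{i(e)} .
\]
The last sum is at least $\sum_{i\le k}d_i$, because $I_k$ has mass $k$, each row has mass one, and $d_i$ is non-decreasing in $i$. \qed
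\end{proof}

Fix an integer $J\ge0$ and set
\[
c=2^{15},\qquad\pi_j=2^{-j-1},\;\;\gamma_j=2^{14+j}\;\;(0\le j<J),\qquad\pi_J=2^{-J},\;\;\gamma_J=1 .
\]
The $\pi_j$ sum to one. A \emph{sample} of $X$ is a permutation of $\lambda(X)$ in which some entries are replaced by zeros. Samples of legal instance matrices are legal instance vectors.

\begin{theorem}\label{th:major}
Let $a_0,\dots,a_J$ be sorted vectors, let $A$ be the diagonal matrix with diagonal $\sum_j\gamma_ja_j$, and let $X\succeq0$. Then there are random samples $y_0,\dots,y_J$ of $X$ with $\E\,y_j=\diag(X)/c$ such that
\[
\lambda(A+X)\;\prec\;\sum_{j=0}^J\gamma_j\,a_j',
\]
where
\[
a_j'=(1-4^{-j})\,a_j+4^{-j}\,\E\,(a_j+y_j)^\downarrow\quad(j<J),\qquad a_J'=a_J+c\,\pi_J\,\E\,y_J^\downarrow .
\]
\end{theorem}
\begin{proof}
Let $v=\lambda(X)$, and let $p_{ir}$ be the squared $i$-th entry of the $r$-th eigenvector of $X$. The matrix $p$ is doubly stochastic and $pv=\diag(X)$. Given a sorted $a$, apply Lemma~\ref{lem:round} to the items $(i,r)$ with mass $2^{-10}p_{ir}$ and length $v_r/32$. The result is a random sample $y$ of $X$ with mean $\diag(X)/c$. We let $y_j$ be this sample for $a=a_j$ if $j<J$, and for $a=0$ if $j=J$.

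Fix $k$, and let $P$ project onto $k$ leading eigenvectors of $A+X$. For each scale $s$ we define numbers $0\le\sigma_{ir}\le p_{ir}$ for $i>k$. Go through the columns $r=1,\dots,n$ in this order, and make each $\sigma_{ir}$ as large as the constraints
\begin{equation}\label{eq:caps}
\sum_r\sigma_{ir}\le64s^2P_{ii},\qquad\quad\sum_{i,r}\sigma_{ir}\le128N(s)
\end{equation}
allow. Put $g(s)=\sum_{i,r}\sigma_{ir}v_r$. Let $Q_l$ project onto the first $l$ eigenvectors of $X$. The first $l$ columns of $\sigma$ have total mass $\min\{L(s),128N(s)\}$, with $L$ computed for $Q=Q_l$. Since $X=\sum_l(v_l-v_{l+1})Q_l$ with $v_{n+1}=0$, Lemma~\ref{lem:rot} gives
\begin{equation}\label{eq:gain}
\tr(XP)\le\sum_s\frac1{2s}\big(\tr(XP_0)+g(s)\big).
\end{equation}

Next we show that a sample collects each term of this sum. Let $a$ be a sorted vector. Until \eqref{eq:collect} is proved, subscripts of $a$ denote its entries. As $\tr P=k$,
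\[
\Delta(a):=\tp_k(a)-\sum_ia_iP_{ii}=\sum_{i\le k}(1-P_{ii})(a_i-a_k)+\sum_{i>k}P_{ii}(a_k-a_i),
\]
and all terms on the right are non-negative. We claim that for every $s$,
\begin{equation}\label{eq:collect}
\tr(XP_0)+g(s)\;\le\;c\,\big(\E\,\tp_k(a+y)-\tp_k(a)\big)+2^{13}s^2\Delta(a).
\end{equation}
Let $D=\sum_{i\le k}d_i$. By Lemma~\ref{lem:round}, the first term on the right is at least
\[
\sum_{i,r}p_{ir}(v_r-32d_i)_++2^{14}D\;\ge\;\tr(XP_0)+g(s)+(2^{14}-32)D-32\sum_{i>k,\,r}\sigma_{ir}d_i .
\]
So it is enough to show
\begin{equation}\label{eq:price}
\sum_{i>k,\,r}\sigma_{ir}d_i\le256\,D+256\,s^2\Delta(a).
\end{equation}
This is trivial if $N(s)=0$. Otherwise put $\nu=\lceil N(s)/2\rceil$ and $i_0=k+1-\nu$. For $i>k$ we have
\[
d_i\le d_{i_0}+(a_{i_0}-a_k)+(a_k-a_i).
\]
We bound the contributions of these three terms using \eqref{eq:caps}. The first contributes at most $256\,\nu\,d_{i_0}\le256D$. The rows $i_0+1,\dots,k$ account for less than half of $N(s)$, so $N(s)\le2s^2\sum_{i\le i_0}(1-P_{ii})$. Hence the second term contributes at most $256s^2\sum_{i\le k}(1-P_{ii})(a_i-a_k)$. The third contributes at most $64s^2\sum_{i>k}P_{ii}(a_k-a_i)$. This proves \eqref{eq:price} and \eqref{eq:collect}.

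Insert \eqref{eq:collect} into \eqref{eq:gain}, using the vector $a_j$ for $s=2^j<2^J$ and the zero vector for all $s\ge2^J$. For $j<J$ we have $c\pi_j=\gamma_j4^{-j}$ and $2^{13}4^j\pi_j\le\gamma_j$. Since $\Delta(0)=0$ and $\tp_k$ is linear on sorted vectors, we get
\[
\tr(XP)\le\sum_{j=0}^J\gamma_j\big(\tp_k(a_j')-\tp_k(a_j)+\Delta(a_j)\big).
\]
Adding $\tr(AP)=\sum_j\gamma_j(\tp_k(a_j)-\Delta(a_j))$ gives
\[
\tp_k(\lambda(A+X))\le\tp_k\Big(\sum_j\gamma_ja_j'\Big).
\]
For $k=n$ both sides equal $\tr A+\tr X$. \qed
\end{proof}

\subsection{The matrix algorithm}

The algorithm keeps the spectrum of the cumulative instance matrix $C$ divided among $J+1$ vector algorithms. The next lemma restores the division after a trial. It is a form of the Riesz decomposition property.

\begin{lemma}\label{lem:riesz}
If $b$ is sorted and $b\prec\sum_jb_j'$, then $b=\sum_jb_j$ for some sorted $b_j\prec b_j'$.
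\end{lemma}
\begin{proof}
Some doubly stochastic matrix maps $\sum_jb'_j$ to $b$. Applying it to each $b'_j$ gives a decomposition $b=\sum_jb_j$ with $b_j\prec b_j'$. Among all such decompositions choose one that minimizes $\sum_j\|b_j\|_2^2$. Suppose that some $b_j$ increases from position $i$ to $i+1$. Since $b$ is sorted, another part decreases there. Move the two entries of each of these parts toward each other by the same small amount. This keeps all constraints and lowers the objective, a contradiction. \qed
\end{proof}

\begin{theorem}\label{th:reduction}
Suppose that for each $j=0,\dots,J$ some vector algorithm has the guarantee $(\beta_j,R_j,\delta_j)$, where $R_J=0$ and not all $\beta_j$ are zero. Then some matrix algorithm has the guarantee
\[
\beta=\sum_{j=0}^J\pi_j\beta_j,\qquad R=2^{14}\sum_{j=0}^{J-1}2^jR_j,\qquad\delta=2^{15}\sum_{j=0}^J\pi_j\delta_j .
\]
\end{theorem}
\begin{proof}
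For $j<J$ take $G_j$ and $w_j(\cdot)$ from Lemma~\ref{lem:pot}. Let $G_J=h$, and let $w_J(\cdot)$ be constantly equal to the first move $w_J$ of the last algorithm. Since $R_J=0$, we have $h(y)\le\beta_J\,w_J\cdot y+\delta_J$ for all $y\in\cY$.

The matrix algorithm maintains sorted vectors $a_j$ with $\sum_j\gamma_ja_j=\lambda(C)$, starting from $a_j=0$. In each trial it works in an eigenbasis of $C$ and does the following.
\begin{enumerate}
\item Play the diagonal matrix $W$ with diagonal $\beta^{-1}\sum_j\pi_j\beta_j\,w_j(a_j)\in\cW$.
\item Receive $X$ and form the vectors $a'_j$ of Theorem~\ref{th:major} with $A=C$.
\item By Lemma~\ref{lem:riesz}, choose new sorted $a_j\prec a_j'$ with $\sum_j\gamma_ja_j=\lambda(C+X)$.
\end{enumerate}

Consider the potential $\Phi=\sum_j\gamma_jG_j(a_j)$, which is initially at most zero. For every $j$,
\[
\gamma_j\big(G_j(a_j')-G_j(a_j)\big)\le c\,\pi_j\big(\beta_j\,w_j(a_j)\cdot\E\,y_j+\delta_j\big).
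\]
For $j<J$ this follows from Jensen's inequality and Lemma~\ref{lem:pot}. For $j=J$ it follows from the sublinearity of $h$. Step~3 does not increase any $G_j$. Since $c\,\E\,y_j=\diag(X)$, the potential grows by at most $\beta\tr(WX)+\delta$ per trial. Finally, a comparator $U$ with spectrum $u$ satisfies
\[
\tr(UC)\le u\cdot\lambda(C)=\sum_j\gamma_j\,u\cdot a_j\le\Phi+R(u),
\]
which is the claimed guarantee. \qed
\end{proof}

No constant appears in front of $\beta$. This is why the theorem preserves regret bounds that are small only thanks to non-negativity.

\section{Lower bounds and optimal algorithms}\label{sec:opt}

Nature may restrict itself to diagonal instances. Then only the diagonal of $W_t$ matters, and this diagonal lies in $\cW$. So every lower bound for the vector version holds for the matrix version. We now show how close these lower bounds are to the truth.

\subsection{Minimax regret for a fixed time horizon}

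\begin{corollary}\label{cor:time}
For every problem and every $T\le4^J$,
\[
V_T\;\le\;\Vm_T\;\le\;2^{15}\sum_{j=0}^J2^j\,V_{4^{J-j}} .
\]
In particular, suppose that $V_S\le KS^\alpha$ for all $S\le4T$.
\begin{itemize}
\item If $\alpha=\frac12$, then $\Vm_T=O\big(K\sqrt T\log(2T)\big)$.
\item If $\frac12<\alpha\le1$, then $\Vm_T=O\big(KT^\alpha/(2\alpha-1)\big)$.
\end{itemize}
The implied constants are absolute.
\end{corollary}
\begin{proof}
Restart the minimax vector algorithm for horizon $S$ every $S$ trials. An unfinished block can be padded with zero instances, so this algorithm has the guarantee $(1,V_S,V_S/S)$. Use it with $S=4^{J-j}$ for $j<J$. Repeating the minimax move for a single trial gives the guarantee $(1,0,V_1)$, which we use for $j=J$. Now apply Theorem~\ref{th:reduction}. For the two special cases take the least $J$ with $4^J\ge T$. \qed
\end{proof}

\subsection{Minimax regret for a fixed loss budget}

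Now let $\cW\subset\R_+^n$ and read $\tr(WX)$ as a loss. Let $L_A$ be the total loss of the algorithm and $L^*$ that of the best comparator. A sequence has \emph{budget} $B$ if $L^*\le B$. We assume the inequality from which bounds of order $\sqrt{KB}+K$ are usually obtained by tuning a learning rate.

\begin{corollary}\label{cor:budget}
Let $K>0$. Suppose that for every $\eta\in(0,1)$ some vector algorithm satisfies $(1-\eta)L_A\le L^*+K/\eta$ on all sequences. Then for every $B$ some matrix algorithm has regret
\[
O\big((\sqrt{KB}+K)\log(2+B/K)\big)
\]
on all sequences with budget $B$, whatever their length.
\end{corollary}
\begin{proof}
Pass to gains with the parameter set $-\cW$. For $j<J$, the choice $\eta=2^{j-J}$ gives the guarantee $(1-2^{j-J},\,2^{J-j}K,\,0)$. Losses are non-negative, so every algorithm has the guarantee $(0,0,0)$, which we use for $j=J$. Theorem~\ref{th:reduction} yields
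\[
(1-\epsilon)L_A\le L^*+2^{14}J\,2^JK,\qquad\epsilon=(1+J/2)\,2^{-J}.
\]
Take the least $J\ge2$ with $4^J\ge B/K$. Then $\epsilon\le\frac12$, and the regret is at most $2\epsilon B+2^{15}J\,2^JK$. \qed
\end{proof}

The logarithm disappears if the vector bound survives sign changes of the instances. Below, $|y|$ is the entrywise absolute value.

\begin{theorem}\label{th:nolog}
Let $\cW\subset\R_+^n$, let $\cY$ be convex, and let $0<\eta<1/42$. Suppose that some vector algorithm satisfies
\[
\sum_t(w_t-u)\cdot y_t\le R+\eta\sum_tu\cdot|y_t|
\]
for a constant $R$, all $u\in\cW$ and all sequences with $|y_t|\in\cY$. Then some matrix algorithm satisfies $(1-42\eta)L_A\le L^*+2R$.
\end{theorem}
\begin{proof}
The assumption is invariant under $y_t\mapsto-y_t$, so we may read it for gains. Repeat the construction of Lemma~\ref{lem:pot}, crediting the comparator with $y_t-\eta|y_t|$ and not subtracting $R$. It gives a convex permutation invariant $G\ge h$ with $G(0)\le R$ and $G(a+z)\le G(a)+h(z)$. In particular, all subgradients of $G$ lie in $\cW$. Adding the one-step inequalities for $y$ and $-y$ gives
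\[
G(a+y-\eta|y|)+G(a-y-\eta|y|)\le2G(a).
\]
Bound the second term from below by a tangent and put $z=y-\eta|y|$. For all $w\in\partial G(a)$ and $|z|\in\frac12\cY$ we obtain
\begin{equation}\label{eq:self}
G(a+z)\le G(a)+w\cdot z+3\eta\,w\cdot|z| .
\end{equation}

Let $\rho>0$ be the supremum of the entries of vectors in $\cY$, and put $\kappa=52\eta/\rho$. By continuity, \eqref{eq:self} also holds for the closure of $\cY$. We claim that
\begin{equation}\label{eq:harnack}
w_i\le w_j\exp\big(13\eta+\kappa(a_i-a_j)_+\big)\qquad\text{for all }i,j.
\end{equation}
If $w'\in\partial G(a+z)$, then \eqref{eq:self} applied to $z+z'$ gives $(w'-w)\cdot z'\le3\eta\,w\cdot|z+z'|$. Take $z=\frac\rho4e_j$, and $z'=z$ or $z'=-\frac\rho4e_i$. This shows $w'_j\le(1+6\eta)w_j$, and $w'_i\ge(1-6\eta)w_i$ as long as $w_j\le w_i$. Repeat this step until the $j$-th weight is at least the $i$-th. By the symmetry of $G$ this happens at the latest when coordinate $j$ exceeds coordinate $i$, that is, within $1+4(a_i-a_j)_+/\rho$ steps. As $\frac{1+6\eta}{1-6\eta}\le e^{13\eta}$, the claim follows.

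The algorithm diagonalizes $A=-C/2$, with spectrum $a$, and plays $W=\diag(w)$ for some $w\in\partial G(a)$. Let $X$ be half of the next instance, $A'=A-X$ and $b=\lambda(A')$. Then $a-b\in\frac12\cY$. We show that
\begin{equation}\label{eq:drop}
G(b)\le G(a)-(1-42\eta)\tr(WX).
\end{equation}
For $w=0$ this is \eqref{eq:self}. Otherwise let $\varphi(x)=\max_iw_ie^{-\kappa(a_i-x)_+}$. Then $0\le\varphi'\le\kappa\varphi$ almost everywhere, and $w_j\le\varphi(a_j)\le e^{13\eta}w_j$ by \eqref{eq:harnack}. An antiderivative $f$ of $\varphi$ satisfies
\[
f(x)-f(x')-\varphi(x')(x-x')\ge\frac1\kappa\int_{\varphi(x')}^{\varphi(x)}\frac{r-\varphi(x')}r\,dr\ge\frac1\kappa\Big(\sqrt{\varphi(x)}-\sqrt{\varphi(x')}\Big)^2 .
\]
Sum this over the pairs $(x,x')=(a_i,b_j)$, weighted by the squared overlaps of the corresponding eigenvectors. With $Z=\varphi(A)^{1/2}-\varphi(A')^{1/2}$ we get
\begin{align*}
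\tr f(A)-\tr f(A')&\ge\tr(\varphi(A')X)+\|Z\|_F^2/\kappa\\
&\ge\tr(\varphi(A)X)-2\|X\varphi(A)^{1/2}\|_F\|Z\|_F+\|Z\|_F^2/\kappa\\
&\ge\tr(\varphi(A)X)-\kappa\tr(\varphi(A)X^2)\;\ge\;(1-26\eta)\tr(WX).
\end{align*}
By the convexity of $f$, the left side is at most $e^{13\eta}\,w\cdot(a-b)$. Together with \eqref{eq:self} for $z=b-a$, this proves \eqref{eq:drop}. Summing over the trials gives $-L^*/2\le R-(1-42\eta)L_A/2$. \qed
\end{proof}

For online PCA in its loss form, $\cW$ consists of the vectors in $[0,1]^n$ with sum $m=n-k$. Start from uniform weights, multiply them by $1-\eta y_{t,i}$ as in \cite{cms}, and project onto $\cW$ in relative entropy. The inequality $\ln(1-x)\ge-x-x^2$ for $|x|\le\frac12$ verifies the assumption with $R=m\ln(n/m)/\eta$. So Theorem~\ref{th:nolog} contains, up to a constant, the budget bound of MEG \cite{pca} that was shown to be optimal in \cite{nkw}.

\section{Conclusion}

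With non-negative instances, learning the eigenvectors costs at most a logarithmic factor in every square root regret bound, and a constant factor in every bound with a larger exponent. This holds for all parameter sets, and it does not depend on which algorithm solves the vector problem.

Three questions remain open. First, we do not know whether the logarithm in Corollaries~\ref{cor:time} and~\ref{cor:budget} is necessary. It arises because all $J+1$ vector algorithms contribute equally at the exponent $\frac12$. Second, \eqref{eq:main} does not transfer rates below $\sqrt T$, since its right side contains the term $\sqrt T\,V_1$. We conjecture that $\Vm_T=O\big(\sum_{S=1,4,\dots,T}V_S\big)$. This would remove the logarithm at the rate $\sqrt T$ and cost at most one logarithm at any rate. Third, our algorithm uses the value functions of the vector problem, and we make no claim about its running time. It would be useful to have a version that is efficient whenever the vector algorithms are.

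\end{document}
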